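# Learning to Incentivize, Revisited: A Short Proof of Truthful Cost Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who pays crowd workers for agreeing with each other must learn what effort costs them before she can choose a good bonus. Liu and Chen proposed a sequential mechanism that asks workers for their costs, and showed that nearly truthful reporting over $T$ tasks is an $O((\log T)^2/T)$-approximate Bayesian Nash equilibrium. We give a short proof of this theorem. One inequality bounds a worker's utility under all strategies at once, and one application of Hoeffding's inequality shows that honesty almost attains the bound. The mechanism and the rate are unchanged. The equilibrium reports are exactly truthful, and the cost distribution need not be concave or have a density.

## 1 Introduction

Crowdsourced answers are often collected because nobody knows the right ones, so a requester cannot pay for correctness. *Output agreement* pays a worker for matching a peer instead [von Ahn and Dabbish, 2004]. When accuracy takes effort, the size of the bonus decides who works, and the right size depends on a cost distribution that the requester may not know.

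Liu and Chen [2016] introduced the mechanism (`M_Crowd`) to learn this distribution from the workers. Their main equilibrium result, Theorem 4.2 of that paper, is as follows. With a bonus perturbation $\delta(t)=O(\sqrt{\log t/t})$, there is an $O((\log T)^2/T)$-approximate Bayesian Nash equilibrium (BNE) in which the report $\tilde c_i(t)$ and the true cost $c_i(t)$ satisfy

$$
\max\{c_i(t)-\epsilon_1(t),0\}\le \tilde c_i(t)\le \min\{c_i(t)+\epsilon_2(t),c_{\max}\}. \tag{1}
$$

Here $0\le\epsilon_1(t)=o(\sqrt{\log t/t})$ and $0\le\epsilon_2(t)=o(1/t^{2-\gamma})$, with $\gamma>0$ arbitrarily small.

The original proof follows a misreport into the estimated distribution, then into the peers' later bonuses, then into their effort, and back to the worker. It needs Lipschitz bounds for the distribution and for the map from bonuses to effort thresholds, a three-part perturbation, and separate analyses of over-reporting and under-reporting.

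In this paper we replace these steps by an upper bound on utility that no deviation can change. Our contributions are the following.

- We prove the theorem with $\epsilon_1=\epsilon_2=0$, for every cost distribution on $[0,c_{\max}]$, against arbitrary adaptive deviations (Theorem 4.2). Appendix A is the whole proof.
- We add two complements, neither of which is needed for that proof. Effort can be made an exact best response in every round (Proposition 4.3). The conclusion can fail if a worker's reports move his peers' thresholds (Proposition 4.4).

### 1.1 Related work

Dasgupta and Ghosh [2013] and Witkowski et al. [2013] brought costly effort into elicitation without verification. The model and mechanism below are due to Liu and Chen [2016], whose proof is the only earlier one we know. That proof already uses concentration of the empirical distribution, and the fact that a uniform threshold makes losses quadratic. Liu and Chen [2017] and Han et al. [2025] learn incentives through different mechanisms, which collect no cost reports.

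Our argument treats each round as a perturbed version of the random-price procedure of Becker, DeGroot and Marschak [1964]. Comparing a bidder with someone who decides after seeing the price is the classical reason why that procedure and the auction of Vickrey [1961] are truthful. Kanoria and Nazerzadeh [2021] obtain incentive compatibility in repeated auctions by pricing each bidder from the others' past bids. We rely on the same feature of (`M_Crowd`).

*Caveats:* Like the original, our theorem concerns unilateral deviations and does not exclude collusion. We do not reprove Liu and Chen's bounds on the requester's utility, or their results on a second mechanism, (`RM_Crowd`). Section 4.3 explains why our conclusion does not carry over to that mechanism.

## 2 Problem formulation

### 2.1 Tasks and payments

A requester gives one binary task to the same $N\ge2$ workers in each round $t=1,\dots,T$. Each worker receives a base payment $b$. Under *peer output agreement* (PA), he also receives a bonus if his answer matches that of a uniformly random peer, called his *reference*.

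### 2.2 Agent model

In round $t$, worker $i$ privately learns his cost $c_i(t)$. All costs are independent, with distribution function $F$ on $[0,c_{\max}]$, which the workers know.

A worker chooses effort $e\in\{0,1\}$ and pays $e\,c_i(t)$. He obtains the correct answer with probability $P_H$ if $e=1$ and $P_L$ if $e=0$, independently of the others. Together with $e$, he chooses whether to submit his answer truthfully ($r=1$) or flipped ($r=0$). His utility $u_i^t$ is his payment minus his effort cost.

As in Section 4 of Liu and Chen [2016], we assume $1/2<P_L<P_H\le1$. Write

$$
\Delta:=P_H-P_L\in(0,\tfrac12),\qquad \lambda:=2P_L-1>0 .
$$

### 2.3 Requester model

The requester knows $P_L$, $P_H$ and $c_{\max}$, but not $F$. Her utility is the probability that the majority answer is correct, with ties broken by a fair coin, minus her payments.

## 3 Bonus level with known cost distribution

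Two binary answers that are independently correct with probabilities $p$ and $q$ agree with probability

$$
pq+(1-p)(1-q)=\tfrac12+(p-\tfrac12)(2q-1). \tag{2}
$$

Suppose the peers answer truthfully and work exactly when their cost is at most $x$. The reference then has accuracy $q=P_L+\Delta F(x)$, so $2q-1$ equals

$$
a(x):=\lambda+2\Delta F(x)\in[\lambda,1].
$$

With bonus $B$, effort therefore earns an extra $\Delta a(x)B$. Hence the threshold $x$ is an equilibrium when $B=x/(\Delta a(x))$.

## 4 Learning the bonus level

### 4.1 The mechanism

The mechanism uses this formula with an estimate in place of $F$.

> **Mechanism 1** (`M_Crowd`) [Liu and Chen, 2016]. In round $t$:
>
> 1. Each worker privately reports a cost $\tilde c_i(t)\in[0,c_{\max}]$. Silence counts as $c_{\max}$.
> 2. The requester draws an independent uniform threshold $\theta\in[0,c_{\max}]$. Worker $i$ is *admitted* if $\tilde c_i(t)\le\theta$, and *excluded* otherwise.
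> 3. Let $\tilde F_i$ be the fraction of the other workers' reports from earlier rounds that are at most $\theta$ (zero if $t=1$). She sets
> $$\tilde a_i=\lambda+2\Delta\tilde F_i,\qquad B_i(t)=\frac{\theta}{\Delta\tilde a_i}+\delta(t).$$
> 4. She announces $\theta$ and the bonuses. The workers choose $(e,r)$ and submit their answers.
> 5. An admitted worker earns $B_i(t)$ according to PA. For an excluded worker, PA is run on independent simulated answers. These have accuracy $P_H$ for each admitted worker and $P_L$ for each excluded worker, himself included.

**Remarks:** 1. The perturbation $\delta(t)$ may also depend on $\theta$, as long as it obeys the bounds stated below. 2. Step 3 uses earlier rounds, as in the original statement of the mechanism. Some formulas in the original appendix count round $t$ too. This moves each bonus by $O(1/t)$ and average utilities by $O(\log T/T)$, so it does not affect the rate, provided the peers' current costs stay hidden.

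### 4.2 Equilibrium analysis for (`M_Crowd`)

A strategy specifies a cost report and a pair $(e,r)$ in every round. It may be randomized, and it may depend on the worker's current cost and on everything that happened in earlier rounds. The choice of $(e,r)$ may also depend on the announcement in Step 4.

**Definition 4.1.** A strategy profile is an *$\epsilon$-BNE* if no worker $i$ can raise $\frac1T\sum_{t=1}^T E[u_i^t]$ by more than $\epsilon$ by changing his strategy.

Liu and Chen compare cost reports after maximizing over the worker's own $(e,r)$ on both sides. Definition 4.1 implies their condition. The maximized deviation is one of our strategies, and maximizing on the equilibrium side can only raise that side.

Let $\sigma$ be the *honest strategy*: report the true cost, work exactly when admitted, and answer truthfully. Put

$$s_t:=\sqrt{\log(2t)/t}\le 1 .$$

The hypothesis $\delta(t)=O(\sqrt{\log t/t})$ says that $\delta(t)\le d\,s_t$ for some constant $d$.

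**Theorem 4.2.** *Let $F$ be any distribution on $[0,c_{\max}]$, let $0\le\delta(t)\le d\,s_t$, and put $C:=c_{\max}/\lambda+d$. In (`M_Crowd`), the profile in which everyone plays $\sigma$ is an $\epsilon$-BNE with*

$$
\epsilon=\frac1T\sum_{t=1}^T\left(\frac{2C^2s_t^2}{c_{\max}}+\frac Ct\right)=O\!\left(\frac{(\log T)^2}{T}\right).
$$

*In particular, (1) holds with $\epsilon_1(t)=\epsilon_2(t)=0$.*

The proof, in Appendix A, has two steps.

**A bound for all strategies.** Against honest peers, a worker with cost $c$ in effect receives a salary $A$, plus a wage $W$ if he is admitted and works. He can influence neither. So no strategy earns more than $A+(W-c)^+$, where $x^+=\max\{x,0\}$.

**Honesty nearly attains it.** An honest worker works when $c\le\theta$, while the bound would have him work when $c\le W$. These rules disagree only if $c$ lies between $\theta$ and $W$. The probability of this event and the amount at stake are both of order $s_t$, so the loss is of order $s_t^2$.

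Under $\sigma$, an admitted worker works even in a round where his bonus was underestimated. Theorem 4.2 includes this loss in $\epsilon$. One may instead want effort to be exactly optimal, so that peers react to the bonuses that a deviator has influenced. The same proof covers this case.

**Proposition 4.3.** *Suppose also that $\delta(t)\ge c_{\max}s_t/(\Delta\lambda^2)$. For fixed $N$, there is an $O((\log T)^2/T)$-BNE with truthful cost reports and truthful answers in which every choice of $(e,r)$ is an exact best response.*

### 4.3 What changes in (`RM_Crowd`)

Liu and Chen's second mechanism fixes $z\in(0,1)$ and tosses a coin after each round's cost reports. With probability $\min\{1,(\log T)/t^{1-z}\}$ it *explores*, proceeding as in (`M_Crowd`). Otherwise it *exploits*, giving each worker an estimated optimal threshold and bonus, with the bonus perturbed by $\delta(t)\to0$. Exploitation rounds reward agreement with the peers' majority, which for $N=2$ is PA.

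We read "estimated optimal" as maximizing the requester's utility under the empirical distribution of the other workers' earlier exploration reports. A worker's reports then move his peers' thresholds, and with them his salary $A$.

**Proposition 4.4.** *Under this reading, for $N=2$, $P_L=3/4$ and $P_H=1$, there is a strictly concave $F$ for which the honest profile is not an $o(1)$-BNE of (`RM_Crowd`).*

We do not present this as a refutation of Liu and Chen's Theorem 4.4, which allows slightly untruthful reports and leaves the optimization procedure open.

## 5 Conclusion

Truthfulness in (`M_Crowd`) rests on two facts. A worker facing honest peers cannot influence the terms he is offered, and a small error in those terms rarely changes his best decision. Together they give Liu and Chen's rate with exactly truthful reports, so the requester ends with $NT$ independent samples from $F$.

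# Appendices

## A Proof for Theorem 4.2

The only outside result used is the inequality of Hoeffding [1963]: the mean of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $s$ with probability at most $2e^{-2ns^2}$.

*Proof.* Fix a worker $i$ and a round $t$, and let his peers play $\sigma$. Write $c=c_i(t)$, $B=B_i(t)$, $a=a(\theta)$, and

$$
A:=b+\tfrac12B(1+\lambda a),\qquad W:=\Delta aB .
$$

These two quantities are functions of $\theta$ and the peers' earlier true costs. So the joint law of $(A,W,c,\theta)$ does not depend on worker $i$'s strategy.

*A bound for all strategies.* Condition on the earlier rounds, on $c$ and $\theta$, and on worker $i$'s current choices. The peers' current costs are independent of all this. Hence the reference answer, whether real or simulated, has accuracy $P_L+\Delta F(\theta)$.

Let $p$ be the accuracy of the answer compared with it. This is worker $i$'s own answer if he is admitted, and his simulated answer otherwise. In every case $p\le P_L+e\Delta$, since a flipped answer has accuracy below $1/2$. By (2), his conditional expected utility is

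$$
b+B\left(\tfrac12+(p-\tfrac12)a\right)-ec\;\le\;A+e(W-c)\;\le\;A+(W-c)^+ . \tag{3}
$$

Under $\sigma$ the first inequality is an equality, with $e=\mathbf 1\{c\le\theta\}$. So in round $t$ any strategy gains at most $E[G]$ over $\sigma$, where

$$
G:=(W-c)^+-(W-c)\mathbf 1\{c\le\theta\}.
$$

Now $G\le|W-c|$, and $G=0$ unless $c$ lies between $\theta$ and $W$. Therefore

$$
G\le|W-\theta|\cdot\mathbf 1\{|\theta-c|\le|W-\theta|\}. \tag{4}
$$

*Honesty nearly attains it.* Substituting the definition of $B$ gives

$$
W-\theta=\frac{2\Delta\theta}{\tilde a_i}\bigl(F(\theta)-\tilde F_i\bigr)+\Delta a\,\delta(t). \tag{5}
$$

Since $2\Delta\le1$ and $\tilde a_i\ge\lambda$,

$$
|W-\theta|\le\frac{c_{\max}}{\lambda}\,|F(\theta)-\tilde F_i|+d\,s_t\le C .
$$

For $t\ge2$ and given $\theta$, the estimate $\tilde F_i$ averages $(N-1)(t-1)\ge t/2$ independent indicators with mean $F(\theta)$. Hoeffding's inequality gives

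$$
P\bigl(|F(\theta)-\tilde F_i|>s_t\bigr)\le2e^{-ts_t^2}=1/t , \tag{6}
$$

and this bound is trivial for $t=1$. Outside this event, $|W-\theta|\le Cs_t$. As $\theta$ is uniform and independent of $c$, (4) yields

$$
E[G]\le Cs_t\,P(|\theta-c|\le Cs_t)+\frac Ct\le\frac{2C^2s_t^2}{c_{\max}}+\frac Ct .
$$

Averaging over $t$ gives the stated $\epsilon$. It is $O((\log T)^2/T)$ because $s_t^2\le\log(2T)/t$ and $\sum_{t\le T}1/t\le1+\log T$. ∎

## B Proof for Proposition 4.3

*Proof.* Given a round's announcement, define for $x\in[0,\theta]^N$

$$
w_j(x):=\frac{\Delta B_j(t)}{N-1}\sum_{k\ne j}a(x_k),\qquad \Phi_j(x):=\min\{\theta,w_j(x)\}.
$$

The map $\Phi$ is monotone, so its iterates from $(\theta,\dots,\theta)$ decrease to a limit $x^*$. Since $F$ is right-continuous, $\Phi(x^*)=x^*$.

Let each worker $j$ report his true cost, answer truthfully, and work exactly when he is admitted and $c_j(t)\le w_j(x^*)$. Each peer $k$ then works exactly when $c_k(t)\le x_k^*$. By (2), flipping an answer never helps, and effort is worth $w_j(x^*)$ to worker $j$ if he is admitted and nothing otherwise. Effort and answers do not affect later rounds. So every choice of $(e,r)$ is an exact best response.

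Now let worker $i$ use any strategy, and keep $A$ and $W$ as in Appendix A. Only admitted peers work, so his reference has accuracy between $P_L$ and $P_L+\Delta F(\theta)$. By (2), his matching probability is still at most $\frac12+(P_L+e\Delta-\frac12)a(\theta)$. Thus $A+(W-c)^+$ still bounds his conditional expected utility.

Finally, suppose nobody deviates. By (6), with probability at least $1-N/t$, every $\tilde F_j$ is within $s_t$ of $F(\theta)$. Then (5) gives, for all $j$,

$$
w_j(\theta,\dots,\theta)-\theta\ge-c_{\max}s_t/\lambda+\Delta\lambda\,\delta(t)\ge0 .
$$

So $x^*=(\theta,\dots,\theta)$, and everyone acts as under $\sigma$. Utilities are bounded, because $B_j(t)\le c_{\max}/(\Delta\lambda)+d$. Hence a deviation gains at most $E[G]+O(N/t)$ in round $t$. Averaging over $t$ finishes the proof. ∎

## C Proof for Proposition 4.4

*Proof.* Suppose a fraction $y$ of costs are at most the threshold $x$, and put $\alpha=(1+y)/2$. By Section 3, the bonus is $4x/\alpha$, the two workers agree with probability $(1+\alpha^2)/2$, and the vote is correct with probability $(1+\alpha)/2$. Up to a constant, the requester's utility is

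$$
V(x,y)=\tfrac12(1+\alpha)-4x(\alpha+1/\alpha).
$$

This function is continuous, strictly decreasing in $x$, and strictly increasing in $y$.

Take $c_{\max}=1/40$ and $F(x)=1-(1-40x)^2$, and let $v(x)=V(x,F(x))$. Then $v(0)=3/4$, $v(c_{\max})=4/5$ and $v'(c_{\max})=-8$. So the smallest and largest maximizers of $v$ satisfy $0<x_0\le x_1<c_{\max}$. Since $V(x_1,1)>\max v$, we can choose $x_1<x_2<x_3<c_{\max}$ with $V(x_3,1)>\max v$.

Let worker 2 play $\sigma$. For worker 1, compare $\sigma$ with the strategy that differs only in reporting the capped cost $\min\{c_1(t),x_3\}$.

The number of exploration rounds before $\sqrt T$ tends to infinity in probability, and is independent of the costs. Empirical distribution functions of i.i.d. samples converge uniformly almost surely (Glivenko–Cantelli). So with probability $1-o(1)$, uniformly in $t\ge\sqrt T$, the data collected before round $t$ give exploitation thresholds with the following properties.

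- Worker 1's threshold, which does not depend on his reports, lies in $[x_0/2,x_2]$.
- If worker 1 is honest, worker 2's threshold is at most $x_2$.
- If worker 1 caps his reports, worker 2's threshold is $x_3$. Indeed, the estimated objective is at most $\max v+o(1)$ for $x<x_3$, and equals $V(x,1)$ for $x\ge x_3$.

In such an exploitation round, capping leaves worker 1's admission, effort and bonus unchanged, and his bonus is at least $2x_0$. Capping raises the probability that worker 2 is admitted by at least $\eta:=F(x_3)-F(x_2)>0$. By (2), worker 1's matching probability rises by at least $\eta/8$.

The expected number of other rounds is $o(T)$, and utilities are bounded. So capping raises worker 1's average utility by at least $x_0\eta/4-o(1)$. ∎
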